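# THE FACTORIAL THRESHOLD BETWEEN MULTI-STEP SCRAMBLING AND SPAN CONTRACTION IN MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider an undiscounted Markov decision process with countably many states and bounded rewards. If every randomized stationary policy has a $\nu$-step ergodic coefficient of at most $(C\nu\log^2\nu)^{-\nu}$, then some power of the optimal reward operator is span-contracting. Here $\nu\ge2$ and $C$ is an absolute constant. Finite examples with two actions show that this bound cannot be raised to $(C\nu^{-1}\log^2\nu)^{\nu}$. If only deterministic stationary policies are tested, the bound $(C\nu^3\log^5\nu)^{-\nu}$ is sufficient.

## 1. INTRODUCTION

Adaptive policies for the average reward criterion can be computed by non-stationary value iteration, which applies at each stage the optimal reward operator $\mathbf U$ of the current parameter estimate. Hübner [9] justified this method for models in which some power of $\mathbf U$ contracts the span. Hypotheses of this kind also underlie finite-sample bounds for Q-learning [15], and they are hard to verify (cf. [5]).

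A more accessible property is $\nu$-step scrambling: under each *stationary* policy, the $\nu$-step distributions from any two states are at total variation distance at most $\delta<1$. For $\nu=1$ this gives contraction. As pointed out in [9], for larger $\nu$ it need not give $\nu$-step contraction. For this reason [9] uses a condition from [7] on all pairs of non-stationary policies.

We determine how far the condition on stationary policies can replace it, if any number of steps is allowed for the contraction. For each $\nu$ there is a positive threshold for $\delta$ which does not depend on the number of states or actions. For randomized stationary policies it is $1/\nu!$, up to a factor $(\log\nu)^{O(\nu)}$. For deterministic stationary policies it is $\nu^{-\Theta(\nu)}$, and we locate the constant in the exponent only between 1 and 3.

It has long been known that products of ergodic matrices need not be ergodic (cf. [8]). The multi-step contraction criteria known to us either impose scrambling on all products ([7], and recently [10]) or add self-loops to the model ([5, 7]). The results of [11, 13] concern convergence towards the fixed point in finite models, with constants depending on the model.

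For non-negative matrices with independently chosen rows, switching does not increase the growth rate [3]. This argument does not apply to the span, since positivity is lost modulo constants. Polarization controls only the average of a product over all orders of its factors, and in general a single order cannot be recovered with dimension-free constants (cf. [6]). Our main step uses the independence of the rows to separate the orders.

Section 2 gives the model and the results. Sections 3 and 4 contain the proofs.

## 2. NOTATIONS AND ASSUMPTIONS

We use the model of [9] for a fixed parameter. The state space $I$ is countable with $|I|\ge2$, and the decision sets $A(i)$ are arbitrary non-empty sets. Action $a\in A(i)$ yields the reward $r_i(a)$ and the transition law $p_i(a)$, a row vector. For bounded $u$ put

$$\mathbf Uu(i):=\sup_{a\in A(i)}\,[r_i(a)+p_i(a)u],\qquad \operatorname{sp}u:=\sup u-\inf u,\qquad \|u\|:=\sup|u| .$$

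Let $C_i$ be the convex hull of $\{p_i(a):a\in A(i)\}$. Let $\mathcal P$ be the set of matrices whose $i$-th row lies in $C_i$ for every $i$. These are the transition matrices of the (finitely) randomized decision rules. Those of the deterministic rules form the subset $\mathcal P_0$.

The ergodic coefficient of a stochastic matrix $P$ with rows $P_i$ is

$$\tau(P):=\tfrac12\sup_{i,j}\|P_i-P_j\|_1=\tfrac12\sup_{\|h\|\le1}\operatorname{sp}Ph .$$

It is submultiplicative (cf. [14]), and so is the sequence

$$\tau_n:=\sup\{\tau(P^{(1)}\cdots P^{(n)}):P^{(1)},\dots,P^{(n)}\in\mathcal P\}.$$

The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm. The following conditions will be compared.

**(B)** (Boundedness): The reward $r$ is bounded.

**(MS)** (Multi-step scrambling with constants $\nu,\delta$): $\tau(P^\nu)\le\delta$ for all $P\in\mathcal P_0$.

**(RMS)** (Randomized multi-step scrambling): The same holds for all $P\in\mathcal P$.

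**(MSC)** (Multi-step span contraction): For some $n$ and some $c<1$, all bounded $u,v$ satisfy $\operatorname{sp}(\mathbf U^nu-\mathbf U^nv)\le c\operatorname{sp}(u-v)$.

Condition (MS) is that of [9], with $\varrho=1-\delta$. It coincides with (RMS) if the set of transition laws in each state is convex.

**Lemma 1** (cf. [7]). Let $\mathbf U_1,\dots,\mathbf U_n$ belong to the given transition laws and to arbitrary bounded rewards. Then

$$\operatorname{sp}(\mathbf U_n\cdots\mathbf U_1u-\mathbf U_n\cdots\mathbf U_1v)\le\tau_n\operatorname{sp}(u-v).$$

*Proof.* The number $(\mathbf Uu-\mathbf Uv)(i)$ lies between the infimum and the supremum over $a$ of $p_i(a)(u-v)$. So for each $\varepsilon>0$ there is $P\in\mathcal P$ with $\|\mathbf Uu-\mathbf Uv-P(u-v)\|\le\varepsilon$. Iterate, and let $\varepsilon\to0$. □

**Definition.** Let $\delta_d(\nu)$ be the infimum of all $\delta$ for which some model satisfies (B) and (MS) but not (MSC). Define $\delta_r(\nu)$ in the same way with (RMS).

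Our main result is the following.

**Theorem 1.** For all $\nu\ge2$,

$$\Big(\frac1{C\nu\log^2\nu}\Big)^{\nu}\le\delta_r(\nu)\le\Big(\frac{C\log^2\nu}{\nu}\Big)^{\nu},\qquad
\Big(\frac1{C\nu^3\log^5\nu}\Big)^{\nu}\le\delta_d(\nu)\le\delta_r(\nu).$$

If (RMS) or (MS) holds with $\delta$ at most the respective lower bound, then $\tau_n\le\frac12$ for all $n\ge C\nu\log\nu$.

In particular, in Theorem 2 of [9] one may replace (MSC) by (MS) with such a $\delta$ for each parameter value. Theorem 1 rests on an estimate and an example.

**Theorem 2.** Let $M\ge1$ and $\lambda>0$, and let $m=2^l\ge4$ be a power of two with $2^m\ge2M$.

(a) If $\tau(P^k)\le M\lambda^k$ for all $k\ge0$ and $P\in\mathcal P$, then $\tau_n\le2M(C\lambda m\log m)^n$ for all $n$.

(b) If this is assumed only for $P\in\mathcal P_0$, then $\tau_n\le4M(C\lambda m^3\log^2m)^n$ for all $n$.

Thus in case (a) arbitrary switching worsens the geometric rate by at most a factor of order $\log M\log\log M$, for large $M$.

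**Theorem 3.** For every sufficiently large $\nu$ there are transition laws on a finite state space, with two actions, which have the following properties.

(a) (RMS) holds with $\delta=(C\nu^{-1}\log^2\nu)^\nu$.

(b) For every reward function and every $n$ there are $u,v$ with $\operatorname{sp}(\mathbf U^nu-\mathbf U^nv)=\operatorname{sp}(u-v)>0$.

*Proof of Theorem 1.* The upper bounds follow from Theorem 3 and the obvious relation $\delta_d\le\delta_r\le1$.

If $\tau(P^\nu)\le R^{-\nu}$ with $R\ge2$, then $\tau(P^k)\le R^{\nu-1-k}$ for all $k$. So Theorem 2 applies with $M=R^{\nu-1}$, $\lambda=1/R$ and $m\le C\nu\log R$. Take $R=C_1\nu\log^2\nu$ in case (a) and $R=C_1\nu^3\log^5\nu$ in case (b). If $C_1$ is a large enough absolute constant, then $\tau_n\le4R^{\nu-1}2^{-n}$. Lemma 1 gives (MSC). □

## 3. PROOF OF THEOREM 2

Fix $i$ and compare all the laws $p_i(a)$ with one transition law of a state $j\ne i$. In both cases of the theorem this gives

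$$\|q\|_1\le4M\lambda\qquad(q\in C_i-C_i).\tag{1}$$

We begin with two lemmas. The first bounds one term of the product rule by the product itself.

**Lemma 2.** Let $m=2^l\ge4$. For countably many $i$, let $\alpha_i$ be holomorphic near the disc $|\zeta|\le\frac14$, and let $\beta_i$ be a polynomial of degree at most $3m$. If $\sum_i|\alpha_i(\zeta)\beta_i(\zeta)|\le He^{2m|\zeta|}$ on this disc, then

$$\sum_i|\alpha_i(0)\beta_i'(0)|\le24\,l\,mH .$$

*Proof.* Consider one pair $\alpha,\beta$. Put $c:=|\alpha(0)\beta(0)|$, and let $J(t)$ be the mean of $|\alpha\beta|$ on the circle $|\zeta|=t$. We claim that

$$|\alpha(0)\beta'(0)|\le mJ(1/m)+12m\sum_t\big(c+e^{-2mt}J(t)\big)+24mc,\tag{2}$$

where $t$ runs through the $l-2$ numbers $2/m,4/m,\dots,1/4$.

By continuity we may assume $\beta(0)\ne0$. The left side of (2) is then at most $c\sum1/|\zeta_j|$, summed over the zeros of $\beta$. Jensen's formula gives

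$$c\prod_{|\zeta_j|<t}\frac t{|\zeta_j|}\le J(t).$$

We split the zeros into three groups.

- Zeros with $|\zeta_j|<1/(2m)$ contribute at most $mJ(1/m)$, because a sum of numbers $\ge2$ does not exceed their product.
- The $N$ zeros with $t/4\le|\zeta_j|<t/2$ contribute at most $4Nc/t$. If $N\le3mt$, this is at most $12mc$. Otherwise $c\le2^{-N}J(t)$ and $N2^{-N}\le3mt\,e^{-2mt}$ give the bound $12me^{-2mt}J(t)$.
- Zeros with $|\zeta_j|\ge1/8$ contribute at most $24mc$.

This proves (2). Summation over $i$ gives the bound $mH(e^2+24(l-2)+24)\le24lmH$. □

The second lemma passes from deterministic to randomized rules. It uses the inequalities of Markov and Bernstein (cf. [4]). For a real polynomial $\pi$ of degree at most $k$ they state that

$$\max_{[0,1]}|\pi'|\le2k^2\max_{[0,1]}|\pi|,\qquad|\pi'(0)|\le2k\max_{[-1/2,1/2]}|\pi| .$$

**Lemma 3.** Under the assumptions of Theorem 2(b), $\tau(P^k)\le2M(C\lambda m^2\log m)^k$ for all $k$ and all $P\in\mathcal P$.

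*Proof.* Let $e_i$ be the $i$-th unit column, and put

$$\gamma_j:=\sup\{|qX^{j-1}e_i|:X\in\mathcal P,\ i\in I,\ q\in C_i-C_i\}.$$

Let $\gamma_j^0$ be the same supremum over $X\in\mathcal P_0$.

Suppose that $X$ and $\tilde X=X+e_iq$ both lie in $\mathcal P$. Consider the formal power series $G=\sum z^kX^k$ and $g=zqGe_i$, and define $\tilde G,\tilde g$ in the same way from $\tilde X$. We have $\tilde G-G=zGe_iq\tilde G=z\tilde Ge_iqG$, and hence

$$(1-g)(1+\tilde g)=1,\qquad\tilde G-G=(1+\tilde g)\,zGe_iqG .\tag{3}$$

*Step 1: a bound for $\gamma_j^0$.* Let $X,\tilde X\in\mathcal P_0$. By (1), the $j$-th coefficients of $g$ and $\tilde g$ have modulus at most $2M^2\lambda^j$. So on $|z|\le1/(2\lambda)$ the function $1-g$ has no zeros, by (3), and $|1-g|\le3M^2\le e^{2m}$.

Since $g(0)=0$, the Borel–Carathéodory inequality gives

$$|\log(1-g)|\le\frac{4m}{8m-1}<\log2\qquad\text{for }|z|\le1/\eta,\quad\eta:=16m\lambda .$$

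Thus $|g|\le1$ on this disc, and the $j$-th coefficient of $g$ has modulus at most $\eta^j$. Every element of $C_i-C_i$ is a difference of two convex combinations of the vectors $p_i(a)-X_i$. Therefore $\gamma_j^0\le2\eta^j$.

*Step 2: a recursion.* For a real row $\mu\in\ell^1$ and a real bounded $h$ put $\Phi_k(X):=\mu X^kh$. Let $\varphi_k$ and $\varphi_k^0$ be the suprema of $|\Phi_k|$ over $\mathcal P$ and $\mathcal P_0$. With $\Lambda:=2m(1+\log(2m^2))$ we show that

$$\varphi_k\le\varphi_k^0+\Lambda\sum_{j=1}^{k-1}\gamma_j\varphi_{k-j}\qquad(k\le m).\tag{4}$$

By dominated convergence it suffices to bound $\Phi_k(X)$ for matrices $X$ which randomize only in a finite set $F$ of states. For $i\in F$ write $X_i=\sum_a\theta_{ia}p_i(a)$ and $q_{ia}:=p_i(a)-X_i$.

Define a random matrix $X(s)$, $0\le s\le1$, as follows. Independently for each $i\in F$, row $i$ is *left open* (equal to $X_i$) with probability $1-s$, and is replaced by $p_i(a)$ with probability $s\theta_{ia}$. Each term of $\Phi_k$ involves at most $k$ rows. So $\psi(s):=\mathsf E\,\Phi_k(X(s))$ is a polynomial of degree at most $k$. It satisfies $\psi(0)=\Phi_k(X)$, $|\psi(1)|\le\varphi_k^0$ and

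$$(1-s)\psi'(s)=\mathsf E\sum_{i\text{ open}}\sum_a\theta_{ia}\big[\Phi_k(X(s)+e_iq_{ia})-\Phi_k(X(s))\big].$$

Let $\partial_{ia}$ denote the derivative at $X(s)$ in the direction $e_iq_{ia}$. By (3), the bracket equals

$$\partial_{ia}\Phi_k+\sum_{j=1}^{k-1}\tilde g_j\,\partial_{ia}\Phi_{k-j},\qquad|\tilde g_j|\le\gamma_j .$$

The terms $\partial_{ia}\Phi_k$ cancel in the sum, since $\sum_a\theta_{ia}q_{ia}=0$.

For arbitrary signs $\sigma_{ia}$, let $Y$ have the rows $\sum_a\theta_{ia}\sigma_{ia}q_{ia}$ for open $i$ and zero rows elsewhere. Then $X(s)+tY\in\mathcal P$ for $|t|\le\frac12$. Bernstein's inequality therefore gives

$$\sum_{i\text{ open}}\sum_a\theta_{ia}|\partial_{ia}\Phi_{k-j}|\le2m\,\varphi_{k-j}.$$

Consequently $|(1-s)\psi'(s)|\le b:=2m\sum_j\gamma_j\varphi_{k-j}$. The polynomial $(1-s)\psi'(s)$ vanishes at $s=1$, so Markov's inequality also gives $|\psi'|\le2m^2b$. Integrating $|\psi'(s)|\le b\min\{(1-s)^{-1},2m^2\}$ proves (4).

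*Step 3: solution of the recursion.* Taking $\mu=q$ and $h=e_i$ in (4), we get

$$\gamma_k\le2\eta^k+\Lambda\sum_{j=1}^{k-1}\gamma_j\gamma_{k-j}\qquad(1\le k\le m).$$

Put $\omega:=10\Lambda\eta$ and $\Sigma_n:=\Lambda\sum_{k=1}^n\gamma_k\omega^{-k}$. Then $\Sigma_n\le\frac14+\Sigma_{n-1}^2$, so $\Sigma_m\le\frac12$.

Now let $\mu$ have sum zero, with $\|\mu\|_1\le1$ and $\|h\|\le1$. Then $\varphi_k^0\le M\omega^k$, and (4) gives $\varphi_k\le2M\omega^k$ by induction. Thus $\tau(P^k)\le2M\omega^k$ for $k\le m$. Since $2M\le2^m$, submultiplicativity gives $\tau(P^k)\le2M(2\omega)^k$ for all $k$. □

*Proof of Theorem 2(a).* Let $Z$ be the space of complex rows $\mu\in\ell^1(I)$ with sum zero. Matrices act on $Z$ from the right, and $\|X\|$ is the operator norm. For stochastic $P$ we have $\|P\|=\tau(P)$. This is standard for real rows, and it extends to complex rows because $\|\mu\|_1=\frac14\int_0^{2\pi}\|\operatorname{Re}(e^{\mathrm it}\mu)\|_1\,dt$.

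The average of a product $P^{(1)}\cdots P^{(k)}$ over all orders of its factors is

$$\frac1{k!}\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\Big(\sum_{j\in S}P^{(j)}\Big)^k .$$

As $\mathcal P$ is convex, this has norm at most $M(2e\lambda)^k$. Put $\kappa:=1/(4e\lambda)$, and let $\mathcal D$ be the set of finite complex combinations $\sum c_jP^{(j)}$ of elements of $\mathcal P$ with $\sum|c_j|\le\kappa$. For $X\in\mathcal D$ we obtain $\|X^k\|\le M2^{-k}$. Hence $G_X:=\sum_{k\ge0}X^k$ satisfies $\|G_X\|\le2M$.

Fix $P^*\in\mathcal P$. We use two kinds of *letters*:

- the base letter $B:=\kappa P^*$;
- the row letters $E=DQ$, where $Q=\frac\kappa4(P-P^*)$ with $P\in\mathcal P$, and $D$ is a complex diagonal matrix with $|D_{ii}|\le1$.

For real $D$, the matrix $D(P-P^*)$ is a difference of two elements of $\mathcal P$. So all letters lie in $\mathcal D$. The rows $Q_i$ lie in $Z$, and $\|Q_i\|_1\le M$ by (1).

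For a word $V=Y_1\dots Y_n$ put

$$W_X(V):=G_XY_1G_X\cdots Y_nG_X .$$

With $K:=96\,lm$ we shall prove, for all words of length $n\le m$, that

$$\|W_X(V)\|\le2M(K/s)^n\qquad(0<s\le1,\ X\in(1-s)\mathcal D).\tag{5}$$

The weight $s^{-n}$ is a device of Nagumo [12]. The case $n=0$ has been shown. Assume (5) up to some length $n<m$.

*Insertion bound.* Let $V_1V_2$ have length $n$, where $V_1$ is empty or ends with a row letter, and let $Y$ be a letter. Then

$$\Big\|\sum W_X(V_1V_2')\Big\|\le M(K/s)^{n+1},\tag{6}$$

where the sum has one term for each place at which $Y$ can be inserted into $V_2$, both ends included.

To see this, put $X(\zeta):=X+\zeta sY$ for $|\zeta|<1$. Then (5) applies to $X(\zeta)$ with $s(1-|\zeta|)$ in place of $s$. The derivative of $W_{X(\zeta)}(V_2)$ at $0$ is $s\sum W_X(V_2')$. Note also that $(1-|\zeta|)^{-n}\le e^{2m|\zeta|}$ for $|\zeta|\le\frac12$. If $V_1$ is empty, (6) follows from Cauchy's estimate on $|\zeta|=1/m$.

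Otherwise write $V_1=V_0E$ with $E=DQ$. Let $V_0,V_2$ have lengths $n_0,n_2$, so that $n_0+n_2=n-1$. For $\mu\in Z$ with $\|\mu\|_1\le1$ and complex $h$ with $\|h\|\le1$ put

$$\alpha_i(\zeta):=\big(\mu W_{X(\zeta)}(V_0)\big)(i),\qquad\beta_i(\zeta):=Q_iW_{X(\zeta)}(V_2)h .$$

The induction hypothesis holds with *every* admissible diagonal matrix in place of $D$. Choosing its entries to align the phases, we obtain

$$\sum_i|\alpha_i(\zeta)\beta_i(\zeta)|\le2M(K/s)^ne^{2m|\zeta|}\qquad(|\zeta|\le\tfrac12).$$

On the same disc, $\sum_i|\alpha_i|\le2M(2K/s)^{n_0}$ and $|\beta_i|\le2M^2(2K/s)^{n_2}$. Replace each $\beta_i$ by its Taylor polynomial of degree $3m$. For $|\zeta|\le\frac14$ this changes $\sum_i|\alpha_i\beta_i|$ by at most

$$2^{-3m}\,4M^3(2K/s)^{n-1}\le2M(K/s)^n .$$

Lemma 2 with $H=4M(K/s)^n$ now gives

$$s\,\Big|\mu\sum W_X(V_1V_2')h\Big|=\Big|\sum_i\alpha_i(0)D_{ii}\beta_i'(0)\Big|\le KM(K/s)^n .$$

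This is (6).

*Induction step.* Every word of length $n+1$ has one of the following forms, with $V_1$ as above, $E$ a row letter and $j\ge1$.

1. $V_1E$. Apply (6) with $V_2$ empty and $Y=E$.
2. $V_1B^j$. Apply (6) with $V_2=B^{j-1}$ and $Y=B$. The sum is $jW_X(V_1B^j)$.
3. $V_1B^jE$. Apply (6) with $V_2=B^{j-1}E$ and $Y=B$. The sum is $jW_X(V_1B^jE)+W_X(V_1B^{j-1}EB)$, and the last word is of the second form.

The first two forms have norm at most $M(K/s)^{n+1}$, and the third at most twice this. So (5) is proved.

Finally take $X=0$ and $s=1$ in (5). For each $P\in\mathcal P$ we have $\kappa P=B+4E$ with a row letter $E$. Expanding a product gives $\tau_n\le2M(5K/\kappa)^n$ for $n\le m$. Since $2M\le2^m$, submultiplicativity gives $\tau_n\le2M(10K/\kappa)^n$ for all $n$. □

*Proof of Theorem 2(b).* Apply Lemma 3, and then part (a) with $2M$ and $2m$ in place of $M$ and $m$. □

## 4. PROOF OF THEOREM 3

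In the example a sign is carried through a sequence of blocks. It is reversed at every step in the first half of a block and kept in the second half. A policy which knows the parity of time can undo the reversals. Under a stationary policy the generating functions of the two halves almost cancel, and the sign is forgotten very quickly.

The blocks must be long, and yet their positions must also be forgotten quickly. The next lemma provides such blocks. Its merging procedure is the ruling set construction of [2]; for related local constructions see [1].

**Lemma 4.** Let $k,b\ge1$ be integers and $\ell:=(4b+7)k$. There is a finite Markov chain of *labels* $j$, with lengths $L(j)\in\{k,\dots,2k-1\}$, which has the following property. Lay consecutive blocks of these lengths on the integers. Let $Y_s$ consist of the label of the block containing $s$ and the *age* of $s$, its distance from the first site of that block. Then the transition matrix $P_Y$ of $(Y_s)$ satisfies

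$$\tau(P_Y^\ell)\le(7/8)^{2^b}.$$

*Proof.* Call a set of integers separated if its points have mutual distances at least $k$. Mark each integer independently with probability $1/(4k)$, and keep those marks which have no other mark at distance less than $k$. The result is separated. It meets a given interval of $k$ integers with probability $\frac14(1-\frac1{4k})^{2k-2}\ge\frac18$.

Take $2^b$ independent copies of this set. Merge them in pairs, in $b$ rounds, by the rule

$$\mathcal N'\oplus\mathcal N'':=\mathcal N'\cup\{s\in\mathcal N'':\operatorname{dist}(s,\mathcal N')\ge k\}.$$

The final set $\mathcal N$ is separated, and every point of every copy lies within distance $bk$ of it. So $\mathcal N$ misses a given interval of $(2b+1)k$ integers with probability at most $(7/8)^{2^b}$. Whether $s\in\mathcal N$ depends only on the marks within distance $(b+1)k$ of $s$.

If a block starts at $s$, let the next one start at the point of $\mathcal N\cap[s+k,s+2k-1]$, or at $s+k$ if there is no such point. The label of the block is the pattern of all marks within distance $d:=(b+3)k$ of $s$. The label determines the length, and the labels form a finite Markov chain.

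Every $z\in\mathcal N$ at least $k$ to the right of the first start is itself a start. Indeed, let $s$ be the last start with $s\le z-k$. If $z\ge s+2k$, then separation shows that the next start is also at most $z-k$, a contradiction. So $z\le s+2k-1$, and $z$ is the next start.

A value of $Y_0$ prescribes marks only at sites $\le d$. Run the chain from two initial values, with the same marks to the right of $d$. Both runs agree from the first point of $\mathcal N$ beyond $2d$ onwards. Since $\ell=2d+(2b+1)k$, the assertion follows. □

**The position chain.** For a large number $R$ put

$$p:=\frac1{1+R^2},\quad q:=1-p,\quad\chi:=q+pR,\quad k:=\Big\lceil\frac{6\log R}p\Big\rceil+3,\quad b:=\lceil2\log_2R\rceil .$$

Then $1<\chi\le2$ and $\ell\log\chi\le\ell pR=O(R\log^2R)$. Since $2^b\ge R^2$, Lemma 4 gives $\tau(P_Y^\ell)\le\chi^{-\ell}$ for large $R$. Hence

$$\tau(P_Y^s)\le\chi^{\ell-1-s}\qquad(s\ge0).\tag{7}$$

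Attach to every site an independent trial with success probability $p$. The trials in a block determine its *cells*, and which of them are *visited*.

- If there is no success, the block has no cell.
- If there is exactly one success, the block has a single *plain* cell, which is visited.
- Otherwise let $t$ be the number of trials after the second success. The block has the cells $0,\dots,t+1$. The cells $0$ and $g:=\lfloor t/2\rfloor+1$ are *gates*, and are always visited. The $\lfloor t/2\rfloor$ cells between them are *reversing*, and the last $\lceil t/2\rceil$ cells are *plain*. These $t$ cells correspond to the last $t$ trials, and each is visited if its trial succeeds.

In every case the number of visited cells equals the number of successes.

A *position* $x$ records the label, the value of $t$ (or the fact that there is a single cell), and the current cell. It does not record which earlier cells were visited. The successive visited positions form a finite Markov chain. Let $S$ be its transition matrix.

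**Lemma 5.** Let $R$ be large and $M_1:=3R^4\chi^{2\ell}$. Let $\beta$ be a diagonal matrix with entries $1$ at plain cells, $-1$ at reversing cells, and arbitrary entries in $[-1,1]$ at gates. Then for all $n\ge0$ and $\|h\|\le1$:

(a) $\tau(S^n)\le M_1R^{-n}$;

(b) $\|(\beta S)^nh\|\le M_1R^{-n}$.

*Proof.* Start at a position $x$. Let $T$ be the number of visits to the current block, including $x$. It is stochastically at most $2+\mathrm{Bin}(2k,p)$, so

$$\mathsf ER^T\le R^2\chi^{2k}.\tag{8}$$

The same bound holds for the number of visits to a complete block. Given $x$, the rest of the current block is independent of the later blocks.

(a) Let the next block start at site $0$. Let $s_n$ be the site of the $n$-th success from there on. The $n$-th visit belongs to the block containing $s_n$. Given the label of that block and the rank of the visit within it, the position has a fixed conditional law. This is the law of the visit of that rank in such a block, conditioned on its existence.

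Write $s_n+1=\Delta_1+\dots+\Delta_n$, listing the gaps between successes backwards from $s_n$. Extend the list to an infinite sequence $\Delta$ of independent geometric variables on $\{1,2,\dots\}$. This sequence is independent of $(Y_s)$, and its law does not depend on $n$. The rank is the least $i$ for which $\Delta_1+\dots+\Delta_i$ exceeds the age of $s_n$. So the label and the rank are a fixed function of $(Y_{s_n},\Delta)$.

Condition on $\Delta$ and compare $Y_{s_n}$ with the stationary law of $P_Y$. By (7), the total variation distance between the law of the $n$-th visit and one fixed law is at most

$$\chi^\ell\,\mathsf E\chi^{-(s_n+1)}=\chi^\ell\Big(\frac p{\chi-q}\Big)^n=\chi^\ell R^{-n}.$$

If $n\ge T$, the position $n$ steps after $x$ is visit number $n-T+1$. So its distance from the fixed law is at most $\chi^\ell\,\mathsf ER^{T-1-n}$. This also covers the event $n<T$, on which $\chi^\ell R^{T-1-n}\ge1$. Now (8) and $2k\le\ell$ give (a).

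(b) For a complete block with label $j$ and length $L$, let $\Gamma_j(z)$ be the expected product of $z\beta(y)$ over its visited positions $y$. Then

$$\Gamma_j(z)=q^L+Lpq^{L-1}z+\sum_{t=0}^{L-2}(L-t-1)p^2q^{L-t-2}\,\beta_{j,t}\,z^2(q-pz)^{\lfloor t/2\rfloor}(q+pz)^{\lceil t/2\rceil},$$

where $\beta_{j,t}\in[-1,1]$ is the product of the two gate entries.

For $|z|\le R$ we have $|q^2-p^2z^2|\le q^2+p^2R^2=q$ and $|q+pz|\le2$. Moreover $L-t-2+\lfloor t/2\rfloor\ge(L-3)/2$. Therefore, for large $R$,

$$|\Gamma_j(z)|\le q^{(L-3)/2}(1+LpR)^2\le R^{-3}(1+2kpR)^2\le\tfrac12 .\tag{9}$$

Let $x_0=x,x_1,\dots$ be the position chain. For $|z|<1$ consider

$$F(z):=\sum_nz^n(\beta S)^nh(x)=\mathsf E\sum_nz^n\beta(x_0)\cdots\beta(x_{n-1})h(x_n).$$

Group the terms according to the block containing $x_n$. Given the later labels $j_1,j_2,\dots$, the blocks are independent. Hence

$$F=H_*+\Gamma_*\sum_{i\ge1}\mathsf E\big[\Gamma_{j_1}\cdots\Gamma_{j_{i-1}}H_{j_i}\big].$$

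Here $H_j$ is the expectation of $\sum_nz^n\beta(y_0)\cdots\beta(y_{n-1})h(y_n)$ over the visits $y_0,y_1,\dots$ of one block with label $j$. The polynomials $H_*$ and $\Gamma_*$ are defined in the same way for the rest of the current block.

By (8), $|H_j|$, $|H_*|$ and $|\Gamma_*|$ are at most $R^2\chi^{2k}$ for $|z|\le R$. By (9) the series converges uniformly on this disc, and $|F|\le3R^4\chi^{4k}\le M_1$ there. Cauchy's estimate gives (b). □

*Proof of Theorem 3.* The states are triples $(x,\sigma,c)$, consisting of a position, a sign $\sigma=\pm1$ and a clock $c=\pm1$. The actions are $a=\pm1$. Given the state and the action, the three components move independently, as follows.

- The position moves according to $S$.
- The new sign is $\sigma$ if $x$ is plain, $-\sigma$ if $x$ is reversing, $a\sigma$ if $x$ is a gate $0$, and $-a\sigma$ if $x$ is a gate $g$.
- The new clock has mean $\varepsilon(a-c)$.

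We choose $R:=\nu/\log^2\nu$ and $\varepsilon:=R^{-\nu}$.

(a) Fix a randomized stationary policy, with matrix $P$. First replace $\varepsilon$ by $0$. After one step the clock is then an independent fair coin, so $(x,\sigma)$ is a Markov chain. Let $\bar P$ be its matrix.

The conditional mean of the new sign has the form $\alpha(x)+\beta(x)\sigma$, with $|\alpha|\le1$ and $\beta$ as in Lemma 5. A function $h$ with $\|h\|\le1$ can be written as $h_0(x)+\sigma h_1(x)$ with $\|h_0\|,\|h_1\|\le1$. By induction,

$$\bar P^nh=S^nh_0+\sum_{i=0}^{n-1}S^{n-1-i}\alpha S(\beta S)^ih_1+\sigma(\beta S)^nh_1 .$$

Lemma 5 gives $\tau(\bar P^n)\le(n+2)M_1^2R^{1-n}$.

Restoring $\varepsilon$ changes each transition law by at most $\varepsilon$ in total variation. Hence

$$\tau(P^\nu)\le(\nu+1)M_1^2R^{2-\nu}+2\nu\varepsilon .$$

Since $\log M_1=O(R\log^2R)=O(\nu)$, the right side is at most $(C/R)^\nu$.

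(b) Let $P_a$ be the matrix of the constant action $a$. Define $v_a:=a\sigma$ at reversing cells and at gates $g$, and $v_a:=\sigma$ at all other positions. From a gate $0$ or a reversing cell the chain moves to a reversing cell or to the gate $g$. From any other position it moves to a plain cell or to a gate $0$. Checking the four kinds of cells gives

$$P_av_a=v_{-a}.\tag{10}$$

Regarding $c$ as a function of the state, we also have $P_ac=\varepsilon(a-c)$.

Given $r$ and $n$, choose $N$ with $N\varepsilon^n>1+n\|r\|$. Let $y$ be $0$ or $v_1$. We claim that for $0\le j\le n$

$$\mathbf U^j(Nc+y)=N(-\varepsilon)^jc+\text{const}+y_j,\qquad\|y_j\|\le1+j\|r\| .$$

Suppose this holds for some $j<n$. In the next step the action $a$ yields

$$N(-\varepsilon)^j\varepsilon a+N(-\varepsilon)^{j+1}c+\text{const}+r(a)+P_ay_j .$$

By the choice of $N$, the unique maximizer is $a=(-1)^j$ in every state. This proves the claim for $j+1$.

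The two iterations therefore use the same alternating actions. By (10),

$$\mathbf U^n(Nc+v_1)-\mathbf U^n(Nc)=v_{(-1)^n}.$$

Both $v_1$ and $v_{-1}$ have span 2. □

**Remark.** Theorem 3 concerns (MSC) itself. It does not exclude the weaker contraction towards the relative value function mentioned at the end of [9]. But the threshold does affect how long non-stationary value iteration remembers its starting function. Suppose that the transition laws are known and only the rewards are estimated. Below the lower bounds of Theorem 1, Lemma 1 shows that the influence of $u_0$ decays geometrically, whatever the estimates are.

In the example it can decay arbitrarily slowly. Take $r_i^\vartheta(a):=\vartheta a$, so that the relative value function is $0$ for every $\vartheta$. Let $\vartheta_n:=(-1)^n\eta_n$ with $\eta_n\downarrow0$, and let $u_{n+1}:=\mathbf U^{\vartheta_n}u_n$. The start $u_0=0$ gives $\operatorname{sp}u_n=0$ for all $n$.

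For the start $u_0=\eta_0(v_1-1)$, put $a_n:=(-1)^n$ and $d_n:=u_n-\sum_{j<n}\eta_j$. Then

$$d_{n+1}=\max\,(P_{a_n}d_n,\ P_{-a_n}d_n-2\eta_n).$$

By (10) and induction, $d_n=0$ where $v_{a_n}=1$, and $d_n\le-2\eta_n$ elsewhere. So $\operatorname{sp}u_n\ge2\eta_n$ for all $n$.

## REFERENCES

[1] N. Alon and O. N. Feldheim: A note on general sliding window processes. Electron. Commun. Probab. *19* (2014).

[2] B. Awerbuch, A. V. Goldberg, M. Luby and S. A. Plotkin: Network decomposition and locality in distributed computation. In: Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, pp. 364–369.

[3] V. D. Blondel and Yu. Nesterov: Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices. SIAM J. Matrix Anal. Appl. *31* (2009), 865–876.

[4] P. Borwein and T. Erdélyi: Polynomials and Polynomial Inequalities. Springer-Verlag, New York 1995.

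[5] Z. Chen, Z. Chen, N. Si and S. Wang: Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301 (2026).

[6] A. Defant and S. Schlüters: Non-symmetric polarization. J. Math. Anal. Appl. *445* (2017), 1291–1299.

[7] A. Federgruen, P. J. Schweitzer and H. C. Tijms: Contraction mappings underlying undiscounted Markov decision problems. J. Math. Anal. Appl. *65* (1978), 711–730.

[8] J. Hajnal: Weak ergodicity in non-homogeneous Markov chains. Proc. Cambridge Philos. Soc. *54* (1958), 233–246.

[9] G. Hübner: Estimation and adaptive control of span-contracting Markov decision processes. Kybernetika *27* (1991), 66–71.

[10] D. Lee: Beyond the Bellman fixed point: geometry and fast policy identification in value iteration. arXiv:2604.17457 (2026).

[11] A. Mustafin, X. Sheng and D. Baumann: Revisiting value iteration: unified analysis of discounted and average-reward cases. arXiv:2510.23914 (2025).

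[12] M. Nagumo: Über das Anfangswertproblem partieller Differentialgleichungen. Japan. J. Math. *18* (1942), 41–47.

[13] P. J. Schweitzer and A. Federgruen: Geometric convergence of value-iteration in multichain Markov decision problems. Adv. in Appl. Probab. *11* (1979), 188–217.

[14] E. Seneta: Non-negative Matrices and Markov Chains. Second edition. Springer-Verlag, New York 1981.

[15] S. Zhang, Z. Zhang and S. T. Maguluri: Finite sample analysis of average-reward TD learning and Q-learning. In: Advances in Neural Information Processing Systems *34* (2021).
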